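\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{mathtools, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\net}[1]{\mathcal{N}^{\sigma}_{#1}}
\newcommand{\lr}[1]{\mathrm{LR}_{#1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Emb}{\operatorname{Emb}}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Minimum Width for Deep, Narrow MLP: An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How wide must a deep Multi-Layer Perceptron (MLP) be to approximate every continuous map from $\R^n$ to $\R^m$ uniformly on compact sets?
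Hwang proved that, for Leaky-ReLU, the answer is a geometric quantity $w(n,m)$, and that width $\max(2n+1,m)+\alpha(\sigma)$ suffices for a general activation function $\sigma$, where $\alpha(\sigma)\in\{0,1,2\}$.
The existing proofs pass through the structure of diffeomorphism groups or through the control and discretization of flows.
We give a short proof that uses neither.
It has two steps.
First, an explicit formula factors every $C^1$-embedding of a cube into an affine map and finitely many maps that move one coordinate monotonically.
Second, each such factor is approximated by alternating shears with one fixed staircase function, which lets a single coordinate serve first as a counter and then as an accumulator.
For Leaky-ReLU and ReLU, the only approximation theorem needed is that of Stone and Weierstrass.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A family of neural networks has the \textit{universal approximation property} (UAP) if it is dense in a given space of functions.
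For MLPs with one hidden layer of unrestricted size, the UAP goes back to \citet{cybenko} and \citet{leshno}.
For \textit{deep, narrow MLPs}, the depth is unrestricted instead, and one asks for the \textit{minimum width} at which the UAP holds.

Let $n$ and $m$ be the input and output dimensions.
Under the uniform norm, \citet{hanin} obtained the upper bound $n+m$ for ReLU, and \citet{kidger} obtained $n+m+2$ for general activation functions.
Lower bounds were found by \citet{johnson}, \citet{park}, \citet{cai}, \citet{kim} and, recently, \citet{chu}.

\citet{hwang} turned the question into a geometric one.
He showed that width $d+\alpha(\sigma)$ suffices to approximate the $C^2$-diffeomorphisms of $\R^d$, where $\alpha(\sigma)$ is $0$ for Leaky-ReLU, $1$ for ReLU and $2$ otherwise.
He deduced that the minimum width for Leaky-ReLU is the least dimension $w(n,m)$ in which every continuous map is nearly the projection of an embedding, and that
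\begin{equation}\label{eq:main}
    w_{\min}(n,m,\sigma)\leq w(n,m)+\alpha(\sigma)\leq \max(2n+1,m)+\alpha(\sigma).
\end{equation}
His framework has since been carried over to ELU and SELU \citep{yang} and to residual networks \citep{zhou}.

Two routes to such results are known, and Table \ref{table:proofs} compares them with ours.
Hwang extends an embedding to a diffeomorphism by a theorem of \citet{palais}.
He then reduces to single-coordinate transformations by a theorem of \citet{teshima}, whose proof rests on the simplicity of diffeomorphism groups.
These transformations are built slice by slice, with an infinite iteration for each slice.
The other route, taken for Leaky-ReLU in the revised version of \citet{li}, replaces a diffeomorphism by a flow \citep{caponigro}, the flow by a neural ODE, and the neural ODE by a splitting scheme \citep{duan}.
Control theory also underlies the results of \citet{hwangC1} for the stronger $W^{1,\infty}$ norm, which we do not consider.

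\begin{table}[t]
\caption{What each proof uses to approximate an embedding by a narrow MLP.}
\label{table:proofs}
\vspace{8pt}
\centering
\footnotesize
\begin{tabular}{|p{0.15\textwidth}|p{0.25\textwidth}|p{0.22\textwidth}|p{0.22\textwidth}|}
\hline
\textbf{Step} & \citet{hwang} & \citet{li} & \textbf{This paper}\\
\hline\hline
Extension to a diffeomorphism & Palais' theorem & Needed & Not needed\\
\hline
Reduction to simple maps & Theorem of Teshima et al. & Caponigro's theorem, then a neural ODE & Explicit factorization (Lemma \ref{lem:factor})\\
\hline
Construction of the network & Affine coupling flows, then an infinite iteration for each slice & A splitting scheme and its convergence & One shear and one staircase for each slice (Lemma \ref{lem:count})\\
\hline
Other activations & Proofs of Hanin--Sellke and Kidger--Lyons & Stated for Leaky-ReLU only & A lemma in one variable (Lemma \ref{lem:one})\\
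\hline
\end{tabular}
\end{table}

This paper proves Hwang's results directly and with the same widths.
\begin{itemize}
    \item We factor every $C^1$-embedding of a cube exactly into an affine map and monotone single-coordinate transformations.
    The factors need not be smooth or invertible, and this is why one formula can replace the theorems of Palais and of Teshima et al.
    \item We approximate each factor by a finite \textit{countdown} construction, which is exact on a grid of slices.
    \item We deduce the diffeomorphism theorem (with $C^1$ in place of $C^2$), the equality $w_{\min}=w(n,m)$ for Leaky-ReLU, and the bound \eqref{eq:main}.
    For completeness we also include a short proof of Hwang's equality $w(2,2)=4$.
\end{itemize}

To our knowledge, the countdown is new, as is the use of a direct factorization of the embedding for this problem.
The other ingredients are borrowed, although we prove what we need of them.
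The rescaling $g(tx)/t$ is classical \citep[\S6]{milnor}, and \citet{bartlett} used it to factor a map into near-identity maps.
Changing one coordinate at a time follows \citet{teshima}, and the extension formula is that of \citet{mcshane}.
Matching a monotone map on slices is Hwang's idea.
The Leaky-ReLU case of Lemma \ref{lem:one} and the device of applying and then undoing a monotone function in Lemma \ref{lem:shear} also appear in his paper; see also \citet{duan}.
Identity neurons and accumulating registers come from \citet{kidger}, and Lemma \ref{lem:generic} is the general position argument of \citet{whitney}.

\subsection{Organization}
Section \ref{sec:notation} fixes the terminology, and Section \ref{sec:main} contains the results.
After the problem is stated in Subsection \ref{sub:problem}, the two main steps are carried out in Subsection \ref{sub:embedding}.
Subsection \ref{sub:continuous} relates the minimum width to $w(n,m)$, which Subsections \ref{sub:upper} and \ref{sub:lower} bound from above and below.
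Section \ref{sec:conclusion} closes the paper, and \ref{app:proofs} holds three short deferred proofs.

\section{Notation and Definition}\label{sec:notation}
The following conventions apply throughout.
\begin{itemize}
    \item $\mathbb{N}=\{1,2,\dots\}$, and $e_1,e_2,\dots$ are the standard basis vectors.
    \item $\|\cdot\|$ is the maximum norm, and $\Lip(h)$ is the Lipschitz constant of $h$ in this norm.
    \item A cube in $\R^n$ is a product of $n$ compact intervals of equal positive length.
    \item For $l\geq m$, the map $p_{l,m}:\R^l\to\R^m$ keeps the first $m$ coordinates, and $q_{m,l}:\R^m\to\R^l$ appends zeros.
\end{itemize}

\subsection{Compact Approximation}
\begin{definition}
For a continuous map $f$ and a family $\mathcal{A}$ of continuous maps, we write $f\prec\mathcal{A}$ if, on each compact subset of its domain, $f$ is a uniform limit of members of $\mathcal{A}$.
We write $\mathcal{B}\prec\mathcal{A}$ if this holds for all $f\in\mathcal{B}$.
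\end{definition}
This relation is transitive.
Limits of maps are always understood to be uniform on compact sets.
For continuous maps between Euclidean spaces, $f_k\to f$ and $g_k\to g$ imply $g_k\circ f_k\to g\circ f$.
Indeed, for compact $K$ the sets $f_k(K)$ lie in one compact set, on which $g$ is uniformly continuous.

\subsection{Activation Function}
\begin{condition}\label{cond}
The function $\sigma:\R\to\R$ is continuous, is not affine, and has a nonzero derivative at some point $s_0$.
\end{condition}
\citet{hwang} assumes in addition that $\sigma$ is $C^1$ near $s_0$.
Affine functions, which produce only affine networks, are tacitly excluded there.

Let $\mathrm{ReLU}(s)=\max(s,0)$.
For $\beta>0$, the Leaky-ReLU with slope $\beta$ is
\begin{equation}\label{eq:leaky}
    \lr{\beta}(s)=\mathrm{ReLU}(s)-\beta\,\mathrm{ReLU}(-s).
\end{equation}
The additional width allowed for $\sigma$ is
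\begin{equation}
    \alpha(\sigma)=\begin{cases}0&\text{for Leaky-ReLU},\\ 1&\text{for ReLU},\\ 2&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Deep, Narrow MLP}
The class $\net{n,m,l}$ consists of the maps
\begin{equation}
    W_L\circ\sigma\circ W_{L-1}\circ\dots\circ\sigma\circ W_1:\R^n\to\R^m,\qquad L\in\mathbb{N},
\end{equation}
where the $W_i$ are affine, $\sigma$ acts on each coordinate, and every hidden layer has dimension at most $l$.
As in \citet{hwang}, a Leaky-ReLU network may use a different $\beta$ in each layer.
Remark \ref{rem:fixed} treats a fixed $\beta$.

We use two facts repeatedly.
First, composing networks does not increase the width, because adjacent affine maps merge.
Hence $f\prec\net{n,k,l}$ and $g\prec\net{k,m,l}$ imply $g\circ f\prec\net{n,m,l}$.
Second,
\begin{equation}\label{eq:identity}
    \frac{\sigma(s_0+\delta s)-\sigma(s_0)}{\delta\,\sigma'(s_0)}\to s\qquad(\delta\to0)
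\end{equation}
uniformly for bounded $s$.
In proving $f\prec\net{n,m,l}$, we may therefore let any neuron apply the identity in place of $\sigma$.
We call it an \textit{identity neuron}.

\subsection{Embeddings and Single-Coordinate Transformations}
\begin{definition}[Embeddings and diffeomorphisms]
A $C^r$-embedding of a cube $K\subset\R^n$ is an injective $C^r$-map $g:K\to\R^d$ whose derivative is injective at every point.
$\Emb(K,\R^d)$ is the set of $C^\infty$-embeddings, and $\mathcal{D}^r(\R^d)$ is the set of $C^r$-diffeomorphisms of $\R^d$.
\end{definition}
For every $C^1$-embedding $g$ there is $c>0$ such that
\begin{equation}\label{eq:lower}
    \|g(x)-g(x')\|\geq 2c\,\|x-x'\|\qquad(x,x'\in K).
\end{equation}
Otherwise, take $x_k\neq x_k'$ with $\|g(x_k)-g(x_k')\|/\|x_k-x_k'\|\to0$.
Along a subsequence, $x_k\to x$, $x_k'\to x'$ and $(x_k-x_k')/\|x_k-x_k'\|\to v\neq 0$.
Injectivity gives $x=x'$, and then $Dg(x)v=0$, a contradiction.

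\begin{definition}[Monotone single-coordinate transformations: $\mathcal{S}_d$]
$\mathcal{S}_d$ is the set of maps $\R^d\to\R^d$ of the form
\begin{equation}
    z\mapsto(z_1,\dots,z_{i-1},\tau(z),z_{i+1},\dots,z_d),
\end{equation}
where $1\leq i\leq d$, and $\tau:\R^d\to\R$ is continuous and nondecreasing in $z_i$.
\end{definition}

\section{Main Theorem}\label{sec:main}
\subsection{Problem Formulation}\label{sub:problem}
The quantity to be estimated is
\begin{equation}
    w_{\min}(n,m,\sigma):=\min\left\{l\in\mathbb{N} \;\middle|\; C(\R^n,\R^m)\prec\net{n,m,l}\right\}.
\end{equation}

\subsection{Approximating Embeddings and Diffeomorphisms}\label{sub:embedding}
The first inequality in \eqref{eq:main} will come from the following theorem.

\begin{theorem}\label{thm:embedding}
Suppose that $\sigma$ satisfies Condition \ref{cond}, and let $K\subset\R^n$ be a cube.
Every $C^1$-embedding $g:K\to\R^d$ satisfies $g\prec\net{n,d,d+\alpha(\sigma)}$.
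In particular,
\begin{equation}
    \mathcal{D}^2(\R^d)\subset\mathcal{D}^1(\R^d)\prec\net{d,d,d+\alpha(\sigma)}.
\end{equation}
\end{theorem}

The first half of the proof does not involve networks.

\begin{lemma}[Embeddings to Single-Coordinate Transformations]\label{lem:factor}
Every $C^1$-embedding $g:K\to\R^d$ of a cube can be written on $K$ as $g=T_r\circ\dots\circ T_1\circ A$, with $A$ affine and $T_1,\dots,T_r\in\mathcal{S}_d$.
\end{lemma}
\begin{proof}
After a translation, $0\in K$.
Take $c$ as in \eqref{eq:lower}, and join an affine map $g_0$ to $g_1=g$ by
\begin{equation}
    g_0(x)=g(0)+Dg(0)x,\qquad g_t(x)=g(0)+\frac{g(tx)-g(0)}{t}\quad(0<t\leq1).
\end{equation}
Each $g_t$ satisfies \eqref{eq:lower} with the same $c$; for $t=0$ this follows by letting $t\to0$.
Since $Dg_t(x)=Dg(tx)$, and $Dg$ is uniformly continuous on the convex set $K$, there is $N$ with $\Lip(g_{k/N}-g_{(k-1)/N})\leq c$ for $1\leq k\leq N$.
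It suffices to pass from $u=g_{(k-1)/N}$ to $v=g_{k/N}$ by members of $\mathcal{S}_d$.

We exchange the components one at a time.
Put $u^i=(v_1,\dots,v_i,u_{i+1},\dots,u_d)$, so that $u^0=u$ and $u^d=v$.
Fix $1\leq i\leq d$ and let $h=v_i-u_i$.
Both $h$ and $u^{i-1}-u$ are $c$-Lipschitz, and $u$ satisfies \eqref{eq:lower}, so
\begin{equation}\label{eq:compare}
    |h(x)-h(x')|\leq c\,\|x-x'\|\leq\|u^{i-1}(x)-u^{i-1}(x')\|.
\end{equation}
Define
\begin{equation}
    H(z)=\min_{x'\in K}\left(h(x')+\|z-u^{i-1}(x')\|\right),\qquad T(z)=z+H(z)e_i.
\end{equation}
As a minimum of $1$-Lipschitz functions, $H$ is $1$-Lipschitz.
Thus $z_i+H(z)$ is nondecreasing in $z_i$, and $T\in\mathcal{S}_d$.
At $z=u^{i-1}(x)$, inequality \eqref{eq:compare} shows that the minimum is attained at $x'=x$.
Therefore $H\circ u^{i-1}=h$, that is, $T\circ u^{i-1}=u^i$.
\end{proof}

For the second half, fix $d$ and an activation function $\sigma$ satisfying Condition \ref{cond}, and set
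\begin{equation}
    \M:=\left\{F\in C(\R^d,\R^d)\;\middle|\;F\prec\net{d,d,d+\alpha(\sigma)}\right\}.
\end{equation}
This set contains the affine maps, in particular the permutations of coordinates, and it is closed under composition and limits.

\begin{lemma}[Single-Coordinate Transformations to MLPs]\label{lem:count}
$\mathcal{S}_d\subset\M$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:embedding}]
By Lemmas \ref{lem:factor} and \ref{lem:count}, $g=F\circ A$ with $F\in\M$ and $A$ affine.
Approximate $F$ on $A(K)$ by a network, and absorb $A$ into its first layer.
For the last assertion, restrict the diffeomorphism to a cube containing the given compact set.
\end{proof}

We derive Lemma \ref{lem:count} from two special cases, which are proved in \ref{app:one} and \ref{app:shear}.
Points of $\R^d$ are now written as $(x,y)\in\R^{d-1}\times\R$.

\begin{lemma}[Functions of One Variable]\label{lem:one}
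If $\phi:\R\to\R$ is continuous and nondecreasing, then $(x,y)\mapsto(x,\phi(y))$ belongs to $\M$.
\end{lemma}

\begin{lemma}[Shears]\label{lem:shear}
If $a:\R^{d-1}\to\R$ is continuous, then the shear $(x,y)\mapsto(x,y+a(x))$ belongs to $\M$.
\end{lemma}

The obstacle in computing $\tau(x,y)$ is that, with $x$ stored, only one coordinate is left to hold both the input $y$ and the partial result.
We separate the two roles by sign.
While the coordinate is a positive integer, it counts down and ignores small shears.
Once it reaches zero, it adds them up.

\begin{proof}[Proof of Lemma \ref{lem:count}]
After permuting coordinates, the map is $T(x,y)=(x,\tau(x,y))$ with $\tau$ nondecreasing in $y$.
Fix a compact set $X\subset\R^{d-1}$, a compact interval $I$ and $0<\epsilon\leq\frac12$.
It suffices to find a member of $\M$ within $\epsilon$ of $T$ on $X\times I$.
By uniform continuity, after an increasing affine change of the input $y$, we may assume that $I=[0,N]$ with $N\in\mathbb{N}$ and that
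\begin{equation}
    a_k(x):=\tau(x,k)-\tau(x,k-1)\in[0,\epsilon]\qquad(x\in X,\ 1\leq k\leq N).
\end{equation}

Let $\phi$ be the continuous nondecreasing staircase that is the identity on $(-\infty,0]$, equals $j-1$ on $[j-\frac12,j]$ for each $j\in\mathbb{N}$, and is affine on the intervals in between.
By Lemmas \ref{lem:one} and \ref{lem:shear}, the maps
\begin{equation}
    S_k(x,y):=\bigl(x,\phi(y-a_k(x))\bigr)
\end{equation}
belong to $\M$.
For $x\in X$ they satisfy
\begin{equation}\label{eq:count}
    S_k(x,y)=\begin{cases}(x,\,y-1)&\text{if } y\in\mathbb{N},\\ (x,\,y-a_k(x))&\text{if } y\leq0.\end{cases}
\end{equation}
Apply $S_1,\dots,S_N$ in this order, followed by the shear that adds $\tau(x,N)$.
The result is a map $(x,y)\mapsto(x,\tilde\tau(x,y))$ in $\M$, and $\tilde\tau$ is nondecreasing in $y$.

Start from $(x,j)$ with $x\in X$ and $j\in\{0,\dots,N\}$.
By \eqref{eq:count}, the first $j$ maps lead to $(x,0)$, and the next ones subtract $a_{j+1}(x),\dots,a_N(x)$.
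Hence
\begin{equation}
    \tilde\tau(x,j)=\tau(x,N)-\sum_{k=j+1}^N a_k(x)=\tau(x,j).
\end{equation}
For $1\leq j\leq N$ and $y\in[j-1,j]$, monotonicity places both $\tau(x,y)$ and $\tilde\tau(x,y)$ in the interval $[\tau(x,j-1),\tau(x,j)]$, whose length is at most $\epsilon$.
\end{proof}

\subsection{Embedding to Continuous Function}\label{sub:continuous}
With the bar denoting uniform closure, Hwang's geometric quantity is
\begin{equation}
    w(n,m):=\min\left\{l\geq m\;\middle|\;p_{l,m}\circ\overline{\Emb([0,1]^n,\R^l)}=C([0,1]^n,\R^m)\right\}.
\end{equation}

\begin{remark}\label{rem:dense}
The condition on $l$ holds exactly when $p_{l,m}\circ\Emb([0,1]^n,\R^l)$ is dense in $C([0,1]^n,\R^m)$.
Density is clearly necessary.
Conversely, if $(f_k,h_k)$ are embeddings and $f_k\to f$, then the embeddings $(f_k,\delta_kh_k)$ converge to $(f,0)$ for sufficiently small $\delta_k>0$.
In particular, the graphs $x\mapsto(f(x),x)$ of polynomial maps show that $w(n,m)\leq n+m$.
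\end{remark}

\begin{theorem}\label{thm:w}
If $\sigma$ satisfies Condition \ref{cond}, then $C(\R^n,\R^m)\prec\net{n,m,w(n,m)+\alpha(\sigma)}$.
\end{theorem}
\begin{proof}
Let $d=w(n,m)$.
After an affine change of the input, the given compact set lies in $[0,1]^n$.
There the target is a uniform limit of maps $p_{d,m}\circ g$ with $g\in\Emb([0,1]^n,\R^d)$.
Apply Theorem \ref{thm:embedding} to $g$, and absorb $p_{d,m}$ into the last layer.
\end{proof}

The converse is the usual perturbation argument \citep{johnson,hwang}.

\begin{proposition}\label{prop:converse}
Let $\sigma$ be Leaky-ReLU or any continuous nondecreasing function.
If $C(\R^n,\R^m)\prec\net{n,m,l}$, then $l\geq w(n,m)$.
\end{proposition}
\begin{proof}
We first check that $l\geq\max(n,m)$.
Choose $f_k\in\net{n,m,l}$ converging to $f(x)=(\|x\|,\|x\|^2,\dots,\|x\|^m)$.
Since $f$ is not affine, we may assume that each $f_k$ has a hidden layer.
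If $l<n$, the first layer gives unit vectors $v_k$ with $f_k(v_k)=f_k(0)$.
If $l<m$, the last layer gives unit vectors $v_k$ with $v_k\cdot f_k$ constant.
A limit point $v$ of the $v_k$ would have the same property for $f$, which is impossible in both cases.

Padding with zeros, we can now write any member of $\net{n,m,l}$ as $p_{l,m}\circ G\circ q_{n,l}$, where $G$ is a composition of affine maps of $\R^l$ and activations.
Perturb each affine map to an invertible one.
Mollify each activation and add $\delta s$ with small $\delta>0$, so that it becomes smooth with positive derivative.
This turns $G\circ q_{n,l}$ into a smooth embedding while changing it arbitrarily little on $[0,1]^n$.
So $p_{l,m}\circ\Emb([0,1]^n,\R^l)$ is dense, and Remark \ref{rem:dense} gives $l\geq w(n,m)$.
\end{proof}

Theorem \ref{thm:w} and Proposition \ref{prop:converse} give Hwang's characterization.

\begin{corollary}\label{cor:equal}
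We have $w_{\min}(n,m,\text{Leaky-ReLU})=w(n,m)$.
For every nondecreasing $\sigma$ satisfying Condition \ref{cond},
\begin{equation}
    w(n,m)\leq w_{\min}(n,m,\sigma)\leq w(n,m)+\alpha(\sigma).
\end{equation}
\end{corollary}

\subsection{Upper Bound of $w(n,m)$}\label{sub:upper}
On a cube, the density of embeddings follows from a single count of parameters.

\begin{lemma}\label{lem:generic}
Let $d>2n$, and let $f:\R^n\to\R^d$ be a polynomial map.
For almost every $d\times n$ matrix $A$, the map $g(x)=f(x)+Ax$ is injective and has injective derivative everywhere.
\end{lemma}
\begin{proof}
The quotient $Q(x,v,r)=(f(x+rv)-f(x))/r$ is a polynomial in $(x,v,r)\in\R^n\times\R^n\times\R$, and $Q(x,v,0)=Df(x)v$.
If the conclusion fails for $A$, then there are $x$ and $v\neq0$ such that either $g(x+rv)=g(x)$ for some $r\neq0$, or $Dg(x)v=0$, in which case we set $r=0$.
Rescaling $v$ and $r$, we may assume that $v_j=1$ for some $j$.
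In both cases $Av=-Q(x,v,r)$, that is,
\begin{equation}
    Ae_j=-Q(x,v,r)-\sum_{i\neq j}v_i\,Ae_i.
\end{equation}
Thus $A$ is a polynomial function, depending only on $j$, of its other $n-1$ columns and of the $2n$ real parameters $x$, $r$ and $(v_i)_{i\neq j}$.
Since $d(n-1)+2n<dn$, each of these $n$ polynomial maps has an image of measure zero in the space of $d\times n$ matrices.
\end{proof}

\begin{theorem}\label{thm:main}
If $\sigma$ satisfies Condition \ref{cond}, then for all $n,m\in\mathbb{N}$,
\begin{equation}
    C(\R^n,\R^m)\prec\net{n,m,\max(2n+1,m)+\alpha(\sigma)}.
\end{equation}
\end{theorem}
\begin{proof}
Let $d=\max(2n+1,m)$.
Polynomial maps are dense in $C([0,1]^n,\R^d)$.
By Lemma \ref{lem:generic} with $A$ small, so are smooth embeddings.
Hence $w(n,m)\leq d$, and Theorem \ref{thm:w} applies.
\end{proof}

\subsection{Lower Bound of $w(n,m)$}\label{sub:lower}
The remaining theorem of \citet{hwang} is not needed for the results above.

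\begin{theorem}\label{thm:four}
For $n=m=2$, the quantity $w(n,m)$ equals $4$.
\end{theorem}

The proof in \ref{app:four} adapts that of \citet[Section 4]{chu}.
We use their odd difference map for $z\mapsto z^2$, and a change of variables lets the Borsuk--Ulam theorem replace their intersection count.
By Corollary \ref{cor:equal}, the minimum width for $n=m=2$ is then $4$ for Leaky-ReLU.
It is also $4$ for ReLU, in view of the bound $w_{\min}(n,m,\mathrm{ReLU})\leq n+m$ of \citet{hanin}.

\section{Conclusion}\label{sec:conclusion}
Hwang's width bounds follow from two finite constructions: a factorization of embeddings and a countdown on one coordinate.
Both use maps that are only weakly monotone, which uniform approximation permits but a group of diffeomorphisms does not.
The value of $\alpha(\sigma)$ enters only through Lemma \ref{lem:one}.
Consequently, if $\net{1,1,1+k}$ compactly approximates the continuous nondecreasing functions, then Theorems \ref{thm:embedding}, \ref{thm:w} and \ref{thm:main} hold with $k$ in place of $\alpha(\sigma)$.

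\appendix
\section{Proofs}\label{app:proofs}
\subsection{Proof of Lemma \ref{lem:one}}\label{app:one}
\begin{proof}
We carry $x$ on $d-1$ identity neurons, so it suffices to show that $\phi\prec\net{1,1,1+\alpha(\sigma)}$.

\textit{Leaky-ReLU.}
By interpolating on a fine grid and adding $\delta y$, we may assume that $\phi$ is strictly increasing and piecewise linear, with finitely many breakpoints.
Let $b$ be a breakpoint, and let $\beta$ be the left slope at $b$ divided by the right slope.
Then $\psi=\lr{1/\beta}\circ(\phi-\phi(b))$ is a function of the same kind with one breakpoint fewer, and $\phi=\phi(b)+\lr{\beta}\circ\psi$.
By induction, $\phi$ is a network of width one.

\textit{ReLU.}
By \eqref{eq:leaky}, each neuron of the preceding network can be replaced by two ReLU neurons.

\textit{Other non-polynomial $\sigma$.}
We use the theorem of \citet{leshno} in one variable: if $\sigma$ is continuous and not a polynomial, then the finite sums $\sum_j c_j\sigma(a_jy+b_j)$ compactly approximate $C(\R,\R)$.
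Such a sum is obtained from $(y,0)$ by composing the maps
\begin{equation}
    (y,s)\mapsto\bigl(y,\;s+c_j\sigma(a_jy+b_j)\bigr).
\end{equation}
Each uses two identity neurons and one $\sigma$-neuron.

\textit{Polynomial $\sigma$.}
For $c\in\R$, the map
\begin{equation}
    (y,s)\mapsto\left(y,\;c+\frac{\sigma(y+\delta s)-\sigma(y)}{\delta}\right)
\end{equation}
uses one identity neuron and two $\sigma$-neurons, and it tends to $(y,\,c+\sigma'(y)s)$ as $\delta\to0$.
Composing these limits by Horner's rule, starting from $(y+b,0)$, gives $P(\sigma'(y+b))\prec\net{1,1,3}$ for every polynomial $P$ and every $b\in\R$.
Since $\sigma'$ is a nonconstant polynomial, $y\mapsto\sigma'(y+b)$ is injective on a given compact interval when $b$ is large.
By the Stone--Weierstrass theorem, the functions $P(\sigma'(y+b))$ then approximate $\phi$ on that interval.
\end{proof}

\begin{remark}\label{rem:fixed}
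A single slope $\beta\neq1$ suffices in the Leaky-ReLU case, as is known from \citet{duan} and \citet{yang}.
Replacing each linear piece by a fine zigzag on the given interval, we may assume that all slopes of $\phi$ are integer powers of $\beta$.
The induction then uses only the functions $\lr{\beta^k}$ with $k\in\mathbb{Z}$, which are iterates of $\lr{\beta}$ or of $\lr{1/\beta}(s)=-\lr{\beta}(-s)/\beta$.
\end{remark}

\subsection{Proof of Lemma \ref{lem:shear}}\label{app:shear}
\begin{proof}
Composing shears adds their functions $a$, so the set of $a$ for which the lemma holds is closed under sums and limits.
The functions $e^{b\cdot x}$, $b\in\R^{d-1}$, span an algebra that contains the constants and separates points.
By the Stone--Weierstrass theorem, it suffices to treat $a(x)=ce^{b\cdot x}$ with $c\in\R$.

If $b=0$, the shear is affine.
Otherwise, a linear change of $x$ makes $b\cdot x=x_1$.
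For $\delta>0$, perform in turn the three updates
\begin{equation}
    x_1\leftarrow e^{x_1},\qquad y\leftarrow y+cx_1,\qquad x_1\leftarrow\log\max(x_1,\delta).
\end{equation}
The second is affine, and the other two belong to $\M$ by Lemma \ref{lem:one}, applied to the first coordinate.
Their composition equals the shear wherever $x_1\geq\log\delta$.
Now let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}\label{app:four}
\begin{proof}
Remark \ref{rem:dense} gives $w(2,2)\leq4$.
Suppose that $w(2,2)\leq3$, and identify $\R^2$ with $\mathbb{C}$.
After rescaling the square, and appending a zero coordinate if necessary, we obtain a continuous injection $G=(g,h):[-2,2]^2\to\mathbb{C}\times\R$ with $|g(z)-z^2/4|<\frac12$.
For complex numbers $b,v$ with $|b|\leq1$ and $|v|=1$, put
\begin{equation}
    \Delta(b,v)=G(b\bar v+v)-G(b\bar v-v).
\end{equation}
Then $\Delta$ never vanishes, and $\Delta(-b,-v)=-\Delta(b,v)$.
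Since $(b\bar v+v)^2-(b\bar v-v)^2=4b$, the complex component of $\Delta(b,v)$ is at distance less than $1$ from $b$.

On the $3$-sphere $\{(b,\zeta)\in\mathbb{C}^2 : \max(|b|,|\zeta|)=1\}$, write $\zeta=rv$ with $0\leq r\leq1$ and $|v|=1$, and define
\begin{equation}
    \Psi(b,\zeta)=r\,\Delta(b,v)+(1-r)(b,0).
\end{equation}
This map is odd, and it is continuous even at $r=0$ because $\Delta$ is bounded.
Where $r=1$, we have $\Psi=\Delta\neq0$.
Where $|b|=1$, the complex component of $\Psi$ is at distance less than $1$ from $b$, so again $\Psi\neq0$.
This contradicts the Borsuk--Ulam theorem, by which every continuous odd map $S^3\to\R^3$ has a zero \citep[Corollary 2B.7]{hatcher}.
\end{proof}

\end{document}
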